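# Minimal time for crowd models with a localized vector field: arbitrary open control sets and estimates under bounded interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a crowd that follows a bounded Lipschitz vector field and is controlled by a Lipschitz field vanishing outside a fixed open set $\omega$. For $n$ non-interacting agents and an arbitrary open set $\omega$, we determine all times of exact controllability. The minimal time is the value of a bottleneck assignment problem. We then allow Lipschitz interactions bounded by $\varepsilon$. Apart from an initial range of exceptional times, the minimal time lies between the non-interacting minimal times of a dilation and an erosion of $\omega$. Their width is proportional to $\varepsilon$ and does not depend on $n$. We prove corresponding results on approximate controllability for probability measures with finite first moment. In dimension one, the initial measure must then be atomless or uniform on a finite set.

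## I. Introduction

Road signs and stewards act only on the people who pass through a given area. The time needed to rearrange a crowd by such means is governed by the journeys that agents must make outside this area.

We describe a crowd of $n$ indistinguishable agents by a configuration $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, with empirical measure $\mu_X=\frac1n\sum_i\delta_{x_i}$. It evolves by
$$\dot x_i=v(x_i)+F[\mu_{X}](x_i)+u(x_i,t),\qquad x_i(0)=x_i^0. \tag{1}$$
Here $v$ is the natural velocity, $F$ describes the interactions, and the control $u$ vanishes outside an open set $\omega$. The macroscopic version of the model is
$$\partial_t\mu+\nabla\cdot\big((v+F[\mu]+u)\mu\big)=0,\qquad \mu(0)=\mu^0. \tag{2}$$

Duprez, Morancey and Rossi [1] solved the minimal time problem for (1) when $F=0$ and $\omega$ is convex. They assume a Geometric Condition: under the flow of $v$, each initial point enters $\omega$ at a finite time $t_i^0$, and each target enters it backward at a finite time $t_j^1$. With these two lists sorted in opposite orders, the infimum time is
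$$\max_i\,(t_i^0+t_i^1), \tag{3}$$
up to finitely many exceptional times. In [2] they extended this formula to bounded connected sets. They also treated (2) with $F=0$, for compactly supported absolutely continuous measures and under further assumptions on $\omega$ and on the flow. Controllability itself was studied in [3].

Both [1] and [2] leave interactions for later work. For nonlocal equations, Pogodaev and Rossi [4] proved stabilization by localized controls near a reference trajectory. We know of no earlier estimate of the minimal time between two prescribed states of (1) or (2) with $F\ne0$.

We improve the main theorem of [1], and its extension in [2], in three ways.

- For $F=0$, we give a necessary and sufficient condition for exact controllability at any given time. The open set $\omega$ is arbitrary, and no Geometric Condition is needed. When that condition holds, there are at most $n$ exceptional times, and this bound is sharp.
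- For bounded Lipschitz interactions, we prove exact controllability beyond the minimal time of an erosion of $\omega$, and a lower bound given by a dilation of $\omega$. The width depends neither on $n$, nor on the distances between agents, nor on the Lipschitz constant of $F$.
- We prove the analogous results for approximate controllability of (2). For $d\ge2$, the measures only need a finite first moment.

With interactions we obtain two-sided bounds, not a closed formula. They are informative when the displacement that $F$ can cause is smaller than the thickness of $\omega$.

**Remark 1.1.** Several tools are borrowed. Controls supported near disjoint trajectories come from [1]. Concentrating the mass of small cells before moving it comes from [2], [3]; see also [5] on approximation by diffeomorphisms. Freezing a nonlinear term and applying a fixed point theorem is standard in controllability [6]. Bottleneck assignment is classical [7], and is used with shortest-path costs in robot planning [8]. The main new ingredient is the family of homeomorphisms in Section III-B, which cancels the effect of the interactions at the final time without creating collisions.

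Section II contains the statements and Section III the proofs. Section IV gives an algorithm and examples.

## II. Main results

Throughout, $\omega\subset\mathbb R^d$ is a nonempty open set. The field $v$ is bounded and $L$-Lipschitz, and $(\Phi_t)_{t\in\mathbb R}$ is its flow. We write $\mathcal P_1$ for the probability measures with finite first moment, endowed with the Wasserstein distance $W_1$ [9].

**Condition 1 (Carathéodory condition).** A time-dependent field is *Carathéodory* if it is bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$. A *control* is a Carathéodory field that vanishes outside $\omega$.

**Condition 2 (Interactions).** There are $\varepsilon,\Lambda\ge0$ such that, for all $x,y\in\mathbb R^d$ and $\mu,\nu\in\mathcal P_1$,
$$|F[\mu](x)|\le\varepsilon,\qquad |F[\mu](x)-F[\nu](y)|\le\Lambda\big(|x-y|+W_1(\mu,\nu)\big).$$

An example is $F[\mu](x)=\int K(x,y)\,d\mu(y)$ with $K$ bounded and Lipschitz.

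For sets $U,U'\subset\mathbb R^d$, with $\inf\emptyset=+\infty$, put
$$t^0_U(x)=\inf\{t\ge0:\Phi_t(x)\in U\},\qquad t^1_U(y)=\inf\{t\ge0:\Phi_{-t}(y)\in U\},$$
$$\tau(U,U')=\inf\{t\ge0:\Phi_t(U)\cap U'\ne\emptyset\}.$$

**Definition 1.** The *travel time* from $x$ to $y$ is
$$\theta_\omega(x,y)=\inf\Big\{t^0_{U_1}(x)+\sum_{k=1}^{m-1}\tau(U_k,U_{k+1})+t^1_{U_m}(y)\Big\},$$
where the infimum is over all $m\ge1$ and all connected components $U_1,\dots,U_m$ of $\omega$.

Entrance times into open sets are upper semicontinuous, and hence so is $\theta_\omega$. Enlarging $\omega$ can only decrease $\theta_\omega$. If $\omega$ is connected, then $\theta_\omega(x,y)=t^0_\omega(x)+t^1_\omega(y)$.

A configuration is *disjoint* if its points are distinct. For disjoint configurations $X^0,X^1$ of $n$ points, set
$$M_e(\omega)=\min_{\sigma\in\mathbb S_n}\max_i\theta_\omega(x_i^0,x^1_{\sigma(i)}),\qquad M^*(\omega)=\min\Big\{\max_i t^0_\omega(x_i^0),\ \max_j t^1_\omega(x_j^1)\Big\}.$$
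System (1) is *exactly controllable at time $T$* if some control gives $X(T)=X^1$ as sets.

**Theorem 2.1.** *Let $F=0$, let $X^0,X^1$ be disjoint configurations of $n$ points, and let $T>0$. System (1) is exactly controllable at time $T$ if and only if there is $\sigma\in\mathbb S_n$ such that, for every $i$,*
$$\theta_\omega(x_i^0,x^1_{\sigma(i)})<T\qquad\text{or}\qquad x^1_{\sigma(i)}=\Phi_T(x_i^0). \tag{4}$$
*Moreover:*

*(i) Exact controllability holds at every $T>M_e(\omega)$.*

*(ii) It fails whenever $M^*(\omega)<T\le M_e(\omega)$.*

*(iii) If $M^*(\omega)<\infty$, it holds for at most $n$ times in $(0,M^*(\omega)]$. For every $n$ there is an example attaining this bound.*

For connected $\omega$, the number $M_e(\omega)$ equals (3) by the sorting argument of [1]. Even in that case, Items (ii) and (iii) improve on [1], [2]. There the threshold is defined with a maximum in place of our minimum, and the exceptional times are only shown to be finite in number.

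We next turn to interactions. Let $D(x)=\operatorname{dist}(x,\mathbb R^d\setminus\omega)$. For $r\ge0$, define the dilation and the erosion
$$\omega_r=\omega+\overline B_r(0),\qquad \omega_{-r}=\{D>r\}.$$
Both are open, and both equal $\omega$ when $r=0$. An erosion of a connected set may be disconnected, so Definition 1 is needed below even for connected $\omega$. Put
$$\rho(T)=6\,\varepsilon\,T e^{2LT}.$$

**Theorem 2.2.** *Let $F$ satisfy Condition 2, and let $X^0,X^1$ be disjoint configurations of $n$ points. Let $T>0$ and $\rho=\rho(T)$.*

*(i) If $T>M_e(\omega_{-\rho})$, System (1) is exactly controllable at every time $T'\ge T$.*

*(ii) If $M^*(\omega_{-\rho})<T\le M_e(\omega_\rho)$, it is not exactly controllable at time $T$.*

Let $T_e$ be the infimum of the times $T$ such that (1) is exactly controllable at every $T'\ge T$. Under a transversality assumption, formula (3) gives $T_e$ up to an error $O(\varepsilon)$ that is uniform in $n$.

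**Corollary 2.3.** *In the setting of Theorem 2.2, let $\omega$ be convex with $M^*(\omega)<M_e(\omega)<\infty$. Suppose there are $K,r_0>0$ such that, for $|r|\le r_0$, each of the times $t^0_\omega(x_i^0)$ and $t^1_\omega(x_j^1)$ changes by at most $K|r|$ when $\omega$ is replaced by $\omega_r$. Then*
$$|T_e-M_e(\omega)|\le 2K\,\rho\big(M_e(\omega)+1\big)$$
*for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $L,K,r_0,M_e(\omega)$ and $M^*(\omega)$.*

Finally, let $\mu^0,\mu^1\in\mathcal P_1$. System (2) is *approximately controllable at time $T$* if controls can make $W_1(\mu(T),\mu^1)$ arbitrarily small.

**Definition 2.** We denote by $\Pi$ the set of couplings $\pi$ of $\mu^0$ and $\mu^1$ that do not split atoms. This means that for each atom $a$ of $\mu^0$ there is a point $b$ with $\pi(\{(a,b)\})=\mu^0(\{a\})$. We set
$$\overline\theta_\omega(x,y)=\sup_{\eta>0}\ \inf_{|y'-y|<\eta}\theta_\omega(x,y'),\qquad M_a(\omega)=\inf_{\pi\in\Pi}\ \operatorname*{ess\,sup}_{\pi}\overline\theta_\omega .$$
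We define $M^*(\omega)$ as before, using essential suprema with respect to $\mu^0$ and $\mu^1$.

For two disjoint configurations of $n$ points, the elements of $\Pi$ are the permutations.

**Theorem 2.4.** *Let $F$ satisfy Condition 2 and let $\mu^0,\mu^1\in\mathcal P_1$. If $d=1$, assume that $\mu^0$ is atomless or is the empirical measure of a disjoint configuration. Let $T>0$ and $\rho=\rho(T)$.*

*(i) If $T>M_a(\omega_{-\rho})$, System (2) is approximately controllable at time $T$.*

*(ii) If $M^*(\omega_{-\rho})<T<M_a(\omega_\rho)$, it is not approximately controllable at time $T$.*

*(iii) If $F=0$, it is approximately controllable at time $T$ if and only if some $\pi\in\Pi$ satisfies $y\in\overline{R_T(x)}$ for $\pi$-a.e. $(x,y)$, where*
$$R_T(x)=\{\Phi_T(x)\}\cup\{y:\theta_\omega(x,y)<T\}.$$

*(iv) If $\omega$ is connected and $\mu^0$ is atomless, then*
$$M_a(\omega)=\sup_{0<m<1}\big(Q^0(m)+Q^1(1-m)\big),$$
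*where $Q^0$ and $Q^1$ are the left-continuous quantile functions of $t^0_\omega$ under $\mu^0$ and of $t^1_{\overline\omega}$ under $\mu^1$.*

**Remark 2.1.** The formula in [2, Th. 1.4] has $t^1_\omega$ in place of $t^1_{\overline\omega}$. The lower bound there assumes that the sets $\bigcup_{0<s<t}\Phi_s(\omega)$ have Lebesgue-null boundaries. The two times then agree almost everywhere, because a point with $t^1_{\overline\omega}<t<t^1_\omega$ for a rational $t$ lies on such a boundary. The strict upper inequality in Item (ii) is necessary; see Example 3.

**Remark 2.2.** If $F$ is bounded, the inequality $|F|\le\varepsilon$ is only needed outside $\omega$. Indeed, let $\widetilde F$ be the projection of $F$ onto $\overline B_\varepsilon(0)$. Along any trajectory, $F[\mu(t)]-\widetilde F[\mu(t)]$ is a control. Hence $F$ and $\widetilde F$ give the same controlled trajectories.

## III. Proofs of main results

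Fix $T>0$ and put $\lambda=\lambda(T)=\varepsilon Te^{LT}$, so that $\rho(T)=3\lambda(2T)$.

### A. Minimal time for exact controllability

We begin with two estimates on a single trajectory.

**Lemma 1.** *Let $\gamma$ be a Lipschitz curve on an interval $I\subset[0,T]$, with $|\dot\gamma-v(\gamma)|\le\varepsilon$ a.e. For all $r,r'\in I$ and $t\in[0,T]$,*
$$|\Phi_{t-r}(\gamma(r))-\Phi_{t-r'}(\gamma(r'))|\le\lambda .$$

*Proof.* For $r<r'$, Gronwall's lemma bounds the left side by
$$e^{LT}\,|\Phi_{r'-r}(\gamma(r))-\gamma(r')|\le e^{LT}\varepsilon(r'-r)e^{L(r'-r)}.$$
Sum this estimate along a subdivision of $[r,r']$ and let the mesh tend to zero. ∎

**Lemma 2.** *Let $\xi$ be a Carathéodory field with $|\xi|\le\varepsilon$, let $u$ be a control, and let $\gamma:[0,T]\to\mathbb R^d$ be a trajectory of $v+\xi+u$ from $x$ to $y$.*

*(a) If $t^0_{\omega_{-\lambda}}(x)<T$ or $t^1_{\omega_{-\lambda}}(y)<T$, then $\gamma$ meets $\omega$.*

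*(b) If $\gamma$ meets $\omega$, then $\theta_{\omega_\lambda}(x,y)<T$.*

*Proof.* (a) Suppose that $\gamma$ avoids $\omega$. By Lemma 1, both $\Phi_t(x)$ and $\Phi_{t-T}(y)$ are within $\lambda$ of $\gamma(t)$ for all $t\in[0,T]$. Neither can belong to $\omega_{-\lambda}$.

(b) The curve may visit infinitely many components, so we first truncate the control. Choose $0<a<b<T$ such that $\gamma([a,b])$ lies in a component $U$ of $\omega$. For $\eta>0$, let
$$u_\eta=\min\{1,(D/\eta-1)_+\}\,u.$$
This control vanishes on $\{D\le\eta\}$. Since $u$ vanishes outside $\omega$, we have $|u-u_\eta|\le2\eta\operatorname{Lip}(u)$.

Let $\widetilde\gamma$ be the trajectory of $v+\xi+u_\eta$ starting from $x$ on $[0,a]$, and the one ending at $y$ on $[b,T]$. By Gronwall's lemma, $\widetilde\gamma(a)$ and $\widetilde\gamma(b)$ lie in $U$ for small $\eta$. Complete $\widetilde\gamma$ on $[a,b]$ by a path in $U$.

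The compact set $[a,b]\cup\{t:D(\widetilde\gamma(t))\ge\eta\}$ lies in the relatively open set $\widetilde\gamma^{-1}(\omega)$. It is therefore covered by finitely many disjoint intervals $[a_1,b_1],\dots,[a_m,b_m]$ contained in $\widetilde\gamma^{-1}(\omega)$, listed in increasing order. Outside them, $\widetilde\gamma$ is a trajectory of $v+\xi$.

Let $V_k$ be the component of $\omega_\lambda$ containing $\widetilde\gamma([a_k,b_k])$. It contains the closed $\lambda$-ball around each point of this arc. Lemma 1, applied on the remaining intervals, gives
$$t^0_{V_1}(x)\le a_1,\qquad \tau(V_k,V_{k+1})\le a_{k+1}-b_k,\qquad t^1_{V_m}(y)\le T-b_m.$$
The sum of these bounds is at most $T-(b-a)<T$. ∎

For the converse, we first let agents jump. An *itinerary* from $x$ to $y$ in an open set $\Omega$ consists of times $0<s_1<\dots<s_m<T$, with $m\ge1$, and *labels*
$$z_0=x,\quad z_1,\ \dots,\quad z_m=\Phi_{-T}(y),$$
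such that $\Phi_{s_k}(z_{k-1})$ and $\Phi_{s_k}(z_k)$ lie in the same component of $\Omega$ for each $k$. An agent with label $z$ at time $t$ is at position $\Phi_t(z)$, and it changes label at the times $s_k$. These conditions are stable under small changes of the times and labels.

**Lemma 3.** *If $\theta_\Omega(x,y)<T$, there is an itinerary from $x$ to $y$ in $\Omega$.*

*Proof.* There are components $U_1,\dots,U_l$ and arcs of the flow of $v$ from $x$ to $U_1$, from each $U_k$ to $U_{k+1}$, and from $U_l$ to $y$, of total duration less than $T$. Share the remaining time equally among these $l$ visits.

It remains to pass from a point $p$ at time $a$ to a point $q$ at time $b>a$, where $p,q$ lie in one component $U$. Take $h=(b-a)/N$, with $N\ge2$ so large that $\Phi_h(p),\Phi_{-h}(q)\in U$. Jump back to $p$ at the times $a+kh$, $1\le k\le N-2$. Then jump to $\Phi_{-h}(q)$ at time $b-h$. ∎

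**Lemma 4.** *(a) Suppose that two disjoint configurations differ by moving one point within a connected open set $U$. They are joined by a Lipschitz path of disjoint configurations along which the points outside $U$ are fixed and the others stay in $U$. If $d\ge2$, only that one point needs to move.*

*(b) Let $w$ be a Carathéodory field, and let $x_1,\dots,x_n$ be Lipschitz curves on $[0,T]$ that are distinct at each time. Suppose there are compact sets $J_i$ with $x_i(J_i)\subset\omega$ and $\dot x_i=w(x_i,t)$ a.e. outside $J_i$. Then there is a control $u$ such that every $x_i$ is a trajectory of $w+u$.*

*Proof.* (a) If $d\ge2$, removing finitely many points from $U$ leaves a connected open set, in which we take a polygonal path. If $d=1$, then $U$ is an interval, and we interpolate linearly between the two increasing lists of points in $U$.

(b) Choose $r>0$ smaller than all the distances $|x_i(t)-x_j(t)|$, $i\ne j$, and all the values $D(x_i(t))$, $t\in J_i$. Take
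$$u(x,t)=\sum_i\mathbf 1_{J_i}(t)\Big(1-\frac{|x-x_i(t)|}{r}\Big)_+\big(\dot x_i(t)-w(x_i(t),t)\big).\qquad ∎$$

The next result shows that avoiding collisions costs no time.

**Proposition 1.** *Suppose that (4) holds for every $i$, with an open set $\Omega$ in place of $\omega$. There are Lipschitz curves $z_1,\dots,z_n$ on $[0,T]$ and compact sets $J_i\subset(0,T)$ such that:*

- *the points $z_i(t)$ are distinct at each time;*
- *$z_i(0)=x_i^0$ and $\{\Phi_T(z_i(T))\}_i=X^1$;*
- *$z_i$ is locally constant outside $J_i$, and $\Phi_t(z_i(t))\in\Omega$ for $t\in J_i$.*

*Proof.* **Step 1: itineraries without collisions.** If $\theta_\Omega(x_i^0,x^1_{\sigma(i)})<T$, give agent $i$ an itinerary. Otherwise, call it idle and let it keep the label $x_i^0$. In both cases its final label is $\zeta_i=\Phi_{-T}(x^1_{\sigma(i)})$. The initial labels are distinct, and so are the final ones.

Suppose that $\zeta_i=x_j^0$ with $i\ne j$. For a given $j$ there is at most one such $i$. Neither agent is idle, since otherwise two initial or two final labels would coincide. Let $s$ be the time of the last jump of $i$. Then $\Phi_{s'}(x_j^0)\in\Omega$ for $s'$ near $s$. If the first jump of $j$ is not earlier than $s$, insert at the start of its itinerary a trivial jump from $x_j^0$ to $x_j^0$, at such a time $s'<s$. This changes the time of no last jump. Having done this for every $j$, we obtain:

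$(\ast)$ If $\zeta_i=x_j^0$ and $i\neq j$, the first jump of $j$ strictly precedes the last jump of $i$.

Now perturb the jump times to make them all distinct, preserving $(\ast)$. Perturb the intermediate labels to make them distinct from each other and from all initial and final labels. Two agents could then share a label only if it were initial for one and final for the other. By $(\ast)$, they never hold it at the same time.

**Step 2: continuous motions.** At a jump time $s$, one point of a disjoint configuration moves within a component $U$ of $\Omega$. Let $(c_i(r))_i$, $r\in[0,1]$, be the path given by Lemma 4(a). Replace the jump by
$$z_i(t)=\Phi_{-s}\big(c_i((t-s)/h)\big),\qquad t\in[s,s+h].$$
If $d=1$, this may permute the agents, which then exchange the remainders of their itineraries. Add $[s,s+h]$ to $J_i$ whenever $c_i$ lies in $U$.

For small $h$, these time intervals are disjoint and contained in $(0,T)$. By compactness, the positions $\Phi_t(z_i(t))=\Phi_{t-s}(c_i((t-s)/h))$ of the agents concerned also stay in $U$. ∎

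*Proof of Theorem 2.1.* Here $\varepsilon=\lambda=0$. A trajectory that avoids $\omega$ follows the flow of $v$, and any other satisfies Lemma 2(b). Hence (4) is necessary. It is sufficient by Proposition 1 and Lemma 4(b), applied to $x_i(t)=\Phi_t(z_i(t))$. **Item (i)** follows.

**Item (ii).** Suppose that a control steers $X^0$ to $X^1$ at a time $T>M^*(\omega)$. By Lemma 2(a), every agent meets $\omega$. Lemma 2(b) then gives $T>M_e(\omega)$.

**Item (iii).** Reversing time if necessary, assume that $M^*(\omega)=t^0_\omega(x)\in(0,\infty)$ for some $x\in X^0$. Since $\omega$ is open, $\Phi_t(x)\notin\omega$ on $[0,M^*(\omega)]$, so no control affects this arc. Controllability at a time $T\le M^*(\omega)$ therefore requires $\Phi_T(x)\in X^1$.

The arc is injective, since otherwise the orbit of $x$ would be periodic and would never enter $\omega$. So it meets $X^1$ at most $n$ times. Example 2 attains this bound. ∎

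### B. Exact controllability with interactions

**Proposition 2.** *If $T>M_e(\omega_{-3\lambda})$, System (1) is exactly controllable at time $T$.*

*Proof.* Take $z_i$ and $J_i$ from Proposition 1, with $\Omega=\omega_{-3\lambda}$. We will replace $\Phi_t$ in the formula $x_i(t)=\Phi_t(z_i(t))$ by another homeomorphism $G_t$. The agents then remain distinct, however close they are.

**Step 1: a function recording past visits.** Each target $y$ satisfies $t^1_\Omega(y)<T$. Hence there are times $r_i\in(0,T)$ and a number $\alpha>3\lambda$ with $D(\Phi_{r_i}(z_i(T)))>\alpha$ for every $i$. Define
$$\kappa(x,s)=\min\{1,\ ks,\ k(D(x)-\alpha)_+\},\qquad \chi_t(z)=\max_{0\le s\le t}\kappa(\Phi_s(z),s).$$
The function $(t,z)\mapsto\chi_t(z)$ is Lipschitz, with values in $[0,1]$. For a sufficiently large constant $k$,
$$\chi_0\equiv0,\qquad \chi_T(z_i(T))=1\quad\text{for all }i. \tag{5}$$

**Step 2: correction of a given perturbation.** Let $\xi$ be a Carathéodory field that is $\Lambda$-Lipschitz in $x$ and satisfies $|\xi|\le\varepsilon$. For each value of a *parameter* $t\in[0,T]$, consider the Carathéodory field
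$$w^t(x,r)=v(x)+\big(1-\chi_t(\Phi_{-r}(x))\big)\,\xi(x,r),\qquad r\in[0,T].$$
Let $\Psi^t_{r\to r'}$ be its flow from time $r$ to time $r'$. Note that $w^0=v+\xi$ and $|w^t-v|\le\varepsilon$. Define the homeomorphisms
$$G_t=\Psi^0_{T\to t}\circ\Psi^t_{0\to T}.$$
They have three properties.

*(a) $G_0=\mathrm{id}$ and $G_T(z_i(T))=\Phi_T(z_i(T))$.*

The first equality is clear. By (5), the curve $r\mapsto\Phi_r(z_i(T))$ is a trajectory of $w^T$, which gives the second.

*(b) $|G_t(z)-\Phi_t(z)|\le2\lambda$ for all $t$ and $z$.*

Put $y=\Psi^t_{0\to T}(z)$. Lemma 1 gives both $|\Phi_{t-T}(y)-\Phi_t(z)|\le\lambda$ and $|\Psi^0_{T\to t}(y)-\Phi_{t-T}(y)|\le\lambda$.

*(c) If $D(\Phi_s(z))\le\alpha-\lambda$ for all $s\in[t,t']$, then $s\mapsto G_s(z)$ is a trajectory of $v+\xi$ on $[t,t']$.*

Let $\gamma(r)=\Psi^t_{0\to r}(z)$ and $\zeta(r)=\Phi_{-r}(\gamma(r))$. By Lemma 1, $|\Phi_s(\zeta(r))-\Phi_s(z)|\le\lambda$ for all $r,s\in[0,T]$. For $s\in[t,t']$ we deduce that $\kappa(\Phi_s(\zeta(r)),s)=0$, and therefore
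$$\chi_s(\zeta(r))=\chi_t(\zeta(r))\qquad\text{for all }r\in[0,T].$$
Thus $\gamma$ is also a trajectory of $w^s$. By uniqueness, $G_s(z)=\Psi^0_{T\to s}(\gamma(T))$, which proves (c).

Now set
$$x_i^\xi(t)=G_t(z_i(t)),\qquad J_i'=J_i\cup\{t:D(\Phi_t(z_i(t)))\ge\alpha-\lambda\}.$$
The sets $J_i'$ are compact. The curves $x_i^\xi$ are distinct at each time, and by (a) they lead from $X^0$ to $X^1$. For $t\in J_i'$ we have $D(\Phi_t(z_i(t)))>2\lambda$, so (b) gives $x_i^\xi(t)\in\omega$. Outside $J_i'$ the label $z_i$ is locally constant, so (c) shows that $x_i^\xi$ follows $v+\xi$.

**Step 3: fixed point.** The fields $w^t$ are bounded, and Lipschitz in $x$ and in the parameter $t$, with constants independent of $\xi$. By Gronwall's lemma, the curves $x_i^\xi$ have a Lipschitz constant $C$ independent of $\xi$. They also depend continuously on $\xi$ for the uniform norms.

Let $\mathcal K$ be the set of $n$-tuples $Y$ of $C$-Lipschitz curves on $[0,T]$ with $Y_i(0)=x_i^0$. It is convex and compact for the uniform norm. For $Y\in\mathcal K$, put $\xi_Y(x,t)=F[\mu_{Y(t)}](x)$. By Condition 2, the map $Y\mapsto(x_i^{\xi_Y})_i$ is continuous from $\mathcal K$ to itself.

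Schauder's theorem gives a fixed point $X$. Apply Lemma 4(b) with $w=v+F[\mu_{X(t)}]$ and the sets $J_i'$. It provides a control for which $X$ solves (1). ∎

*Proof of Theorem 2.2.* **Item (i).** If $T\le T'\le2T$, then $3\lambda(T')\le\rho$, and Proposition 2 applies at time $T'$.

Let $T'>2T$. For each pair in an optimal assignment for $\omega_{-\rho}$, take a chain of components of cost less than $T$. Choose a point $y_i$ in its first component, with the $y_i$ distinct. The travel times from $x_i^0$ to $y_i$, and from $y_i$ to the assigned target, are less than $T$. By Proposition 2, we can steer $X^0$ to $Y=\{y_i\}_i$ in time $T$, and $Y$ to $X^1$ in time $T$. Between these phases, we hold $Y$ fixed for a time $T'-2T$, using Lemma 4(b).

**Item (ii).** Suppose that $X(t)$ reaches $X^1$ at a time $T>M^*(\omega_{-\rho})\ge M^*(\omega_{-\lambda})$. Apply Lemma 2 to every agent, with $\xi=F[\mu_{X(t)}]$. It gives $T>M_e(\omega_\lambda)\ge M_e(\omega_\rho)$. ∎

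*Proof of Corollary 2.3.* Write $M=M_e(\omega)$ and $\bar\rho=\rho(M+1)$. The sets $\omega_r$ are convex. Hence, for $|r|\le r_0$,
$$|M_e(\omega_r)-M|\le2K|r|,\qquad |M^*(\omega_r)-M^*(\omega)|\le K|r|.$$
Take $\varepsilon$ so small that $\bar\rho\le r_0$, $2K\bar\rho<1$ and $3K\bar\rho<M-M^*(\omega)$. Then Theorem 2.2(i) applies to each $T\in(M+2K\bar\rho,M+1]$, and Theorem 2.2(ii) applies to $T=M-2K\bar\rho$. ∎

### C. Minimal time for approximate controllability

The solution of (2) is $\mu(t)=Z_t\#\mu^0$, where $Z_t$ is the flow of $v+F[\mu(t)]+u$. Equivalently, $Z_0=\mathrm{id}$ and
$$\dot Z=\big(v+F[Z\#\mu^0]+u(\cdot,t)\big)\circ Z. \tag{6}$$
The right side of (6) is bounded and Lipschitz on $L^1(\mu^0;\mathbb R^d)$. For $u=0$, the solution $\mu(t)$ is continuous in $(t,\mu^0)$ for $W_1$, by the usual coupling and Gronwall estimate [10].

Let $\mathcal H$ be the set of time-one flows of controls, taken without drift or interactions. It consists of Lipschitz homeomorphisms and is closed under composition.

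An *elementary jump* is a map $g$ equal to a constant $q$ on a Borel set $A$ and to the identity elsewhere. We require $\overline A\cup\{q\}$ to be a compact subset of a connected open set $U\subset\omega$.

**Lemma 5.** *Let $g$ be an elementary jump and let $\nu_k\to\nu$ in $\mathcal P_1$. If $d=1$, assume either that the $\nu_k$ are atomless, or that $\nu$ and $g\#\nu$ are empirical measures of disjoint configurations of $n$ points. Then*
$$\inf_{\varphi\in\mathcal H}W_1(\varphi\#\nu_k,g\#\nu)\longrightarrow0.$$

*Proof.* Shrinking $U$, we may assume that it is bounded.

**Case $d\ge2$.** Elements of $\mathcal H$ are Lipschitz, so it suffices to approximate $g$ by them in $L^1(\nu)$. Fix $\eta>0$. Choose compact sets $K_1\subset A$ and $K_2\subset U\setminus A$ with $\nu(U\setminus(K_1\cup K_2))<\eta$.

Take a grid of closed cubes with $\nu$-null faces and diameter less than $\eta$. Make it so fine that each cube meeting $K_1\cup K_2$ lies in $U$ and meets only one of the two sets. Call these cubes $C_l$ and their centers $c_l$. The flow $\psi_s\in\mathcal H$ of the field
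$$\sum_l\operatorname{dist}(x,\mathbb R^d\setminus C_l)\,(c_l-x)$$
converges pointwise to $c_l$ on the interior of $C_l$ as $s\to\infty$.

Apply Lemma 4 inside $U$, moving one center at a time. We obtain $\psi\in\mathcal H$ that sends the centers of the cubes meeting $K_1$ to distinct points within $\eta$ of $q$, and fixes the other centers. Both $\psi$ and $\psi_s$ preserve $U$ and fix its complement pointwise. By dominated convergence,
$$\limsup_{s\to\infty}\|\psi\circ\psi_s-g\|_{L^1(\nu)}\le\eta+\eta\operatorname{diam}U.$$

**Case $d=1$.** In the empirical case, $g$ moves at most one atom. Lemma 4 then gives $\varphi\in\mathcal H$ with $\varphi\#\nu=g\#\nu$, which suffices.

In the atomless case, choose an open interval $I\subset U$ containing $\overline A\cup\{q\}$, with $\nu(\partial I)=0$. We may assume $\nu(I)>0$, since otherwise $g\#\nu=\nu$. The measures
$$\nu_k'=\nu_k|_{\mathbb R\setminus I}+\frac{\nu_k(I)}{\nu(I)}\,(g\#\nu)|_I$$
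converge to $g\#\nu$ in $W_1$. Monotone rearrangement gives a nondecreasing map $I\to\overline I$ sending $\nu_k|_I$ to $\nu_k'|_I$.

Outside a countable set, this map is a pointwise limit of increasing smooth diffeomorphisms $\varphi$ of $\mathbb R$ equal to the identity outside $I$. Each of them belongs to $\mathcal H$, through the isotopy $(1-r)\,\mathrm{id}+r\varphi$. Since $\nu_k$ has no atoms, dominated convergence gives $\inf_{\varphi\in\mathcal H}W_1(\varphi\#\nu_k,\nu_k')=0$. ∎

**Proposition 3.** *Under the assumptions of Theorem 2.4, put $\Omega=\omega_{-\lambda}$ and $E=\{t^0_\Omega<T\}$. Let $\pi\in\Pi$ be such that $\pi$-a.e. $(x,y)$ satisfies one of the following:*

*(A) $y$ belongs to the closure of $\{\theta_\Omega(x,\cdot)<T\}$;*

*(B) $F=0$, $x\notin E$ and $y=\Phi_T(x)$.*

*Then System (2) is approximately controllable at time $T$.*

*Proof.* Note that (A) implies $x\in E$. Fix $\eta>0$ and put $C_0=T(\|v\|_\infty+\varepsilon)$.

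**Step 1: finitely many itineraries.** Choose $\eta'>0$ such that
$$\int_S(|x|+C_0)\,d\mu^0+\int_P|y|\,d\pi\le\eta\qquad\text{whenever }\mu^0(S)\le\eta'\text{ and }\pi(P)\le\eta'. \tag{7}$$

Let $(x,y)$ satisfy (A). By Lemma 3, there is an itinerary in $\Omega$ from $x$ to some $y'$ with $|y-y'|<\eta$. Take a closed ball $B$ centered at $x$ such that $\Phi_{s_1}(B)$ lies in the first component of this itinerary. In particular, $B\subset E$.

The open sets $\operatorname{int}B\times B_\eta(y')$ cover all pairs satisfying (A), and this cover has a countable subcover. We can thus select finitely many balls $B_j$, endpoints $y_j$ and itineraries, $1\le j\le N$, and disjoint Borel sets $P_j\subset B_j\times B_\eta(y_j)$, such that
$$P_0=(E\times\mathbb R^d)\setminus\bigcup_{j\ge1}P_j\qquad\text{satisfies}\qquad\pi(P_0)\le\eta'.$$

We claim that there are disjoint Borel sets $A_j\subset B_j$ with $\mu^0(A_j)=\pi(P_j)$. Put an atom $a$ in $A_j$ when the pair $(a,b)$ of Definition 2 belongs to $P_j$. Next, the balls $B_j$ partition the complement of the atoms into finitely many cells $C$. For each cell, the numbers $\pi(P_j\cap(C\times\mathbb R^d))$ have sum at most $\mu^0(C)$, and they vanish unless $C\subset B_j$. As $\mu^0|_C$ is atomless, $C$ has disjoint subsets with these masses. This proves the claim.

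In the one-dimensional empirical case, we also discard null sets and repeat itineraries, so that each $A_j$ is a single atom.

Let $A_0=\mathbb R^d\setminus\bigcup_{j\ge1}A_j$, so that $\mu^0(A_0\cap E)=\pi(P_0)$. Suppose that a Borel map $f$ satisfies, $\mu^0$-a.e.,
$$|f-y_j|\le\eta\ \text{ on }A_j\ (j\ge1),\qquad |f-\mathrm{id}|\le C_0\ \text{ on }A_0,\qquad f=\Phi_T\ \text{ outside }E. \tag{8}$$
Coupling the corresponding pieces and using (7), we get $W_1(f\#\mu^0,\mu^1)\le3\eta$.

**Step 2: an evolution with jumps.** Let $s_{j,k}$, $z_{j,k}$ and $U_{j,k}$, for $1\le k\le m_j$, be the times, labels and components of the $j$-th itinerary. Put $q^*_{j,k}=\Phi_{s_{j,k}}(z_{j,k})$.

Given points $q=(q_{j,k})$, let $Z^q$ solve (6) with $u=0$, except that at time $s_{j,k}$ its values on $A_j$ are reset to $q_{j,k}$. Simultaneous resets are made in a fixed order. By Gronwall's lemma, $Z_t^q\in L^1(\mu^0)$ is Lipschitz in $q$, uniformly in $t$. Hence the flow $\Psi^q$ of $v+F[Z_t^q\#\mu^0]$ depends continuously on $q$.

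Keep $q_{j,k}=q^*_{j,k}$ for $k<m_j$. Since $q^*_{j,m_j}=\Phi_{s_{j,m_j}-T}(y_j)$, Lemma 1 shows that the continuous map
$$(q_{j,m_j})_j\longmapsto\big(\Psi^q_{T\to s_{j,m_j}}(y_j)\big)_j$$
sends $\prod_j\overline B_\lambda(q^*_{j,m_j})$ into itself. Brouwer's theorem gives a fixed point. For this choice, $Z_T^q=y_j$ on $A_j$.

Just before the reset $(j,k)$, the image of $A_j$ lies in the compact set
$$K_{j,1}=\Psi^q_{0\to s_{j,1}}(B_j),\qquad\text{or}\qquad K_{j,k}=\{\Psi^q_{s_{j,k-1}\to s_{j,k}}(q_{j,k-1})\}\quad\text{if }k\ge2.$$
By Lemma 1,
$$K_{j,k}\cup\{q_{j,k}\}\subset U_{j,k}+\overline B_\lambda(0), \tag{9}$$
and the right side is a connected open subset of $\omega$.

For all $q$ near this fixed point, (9) still holds and $f=Z_T^q$ satisfies (8). For the last condition in (8), note that either $F=0$ or $\mu^0(E)=1$. Within this neighborhood, choose the points $q_{j,k}$ in chronological order, so that none is an atom of the measure $Z^q\#\mu^0$ just before its reset. This is possible because that measure depends only on the earlier choices and has countably many atoms.

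The measures $Z^q\#(\mu^0|_{A_j})$, $0\le j\le N$, then remain mutually singular. Indeed, this property is preserved by homeomorphisms and by such resets. Before the reset $(j,k)$, some Borel subset of $K_{j,k}$ therefore carries the $j$-th measure and is null for the others. By (9), every reset acts on $Z^q\#\mu^0$ as an elementary jump. In the one-dimensional empirical case, the configuration also remains disjoint.

**Step 3: approximation by controls.** Call $\nu$ *accessible at $t\in[0,T)$* if it is the $W_1$-limit of states $\nu_k$ reached from $\mu^0$ by controls at times $t_k\to t$. The measure $\mu^0$ is accessible at $0$. If it is atomless, so are all reached states.

Let $\nu$ be accessible at $t$, and let $t'>t$. Switching off the controls after $t_k$ shows that the uncontrolled evolution of $\nu$ from $t$ to $t'$ is a limit of states reached exactly at time $t'$.

Next, let $\varphi\in\mathcal H$ be generated by a control $b$. Apply the control $h^{-1}b(x,(s-t_k)/h)$ for $s\in[t_k,t_k+h]$. By time rescaling and Gronwall's lemma, the resulting flow differs from $\varphi$ uniformly by at most
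$$h(\|v\|_\infty+\varepsilon)e^{\operatorname{Lip}(b)}.$$
Choose $\varphi=\varphi_k$ by Lemma 5, and then $h=h_k\to0$ sufficiently fast. It follows that each jump of Step 2 preserves accessibility at $t$.

By induction over the resets, $Z^q_T\#\mu^0$ is a limit of states reached at time $T$. It lies within $3\eta$ of $\mu^1$, and $\eta$ is arbitrary. ∎

*Proof of Theorem 2.4.* **Item (i).** We have $M_a(\omega_{-\lambda})\le M_a(\omega_{-\rho})<T$. Hence some $\pi\in\Pi$ satisfies (A) almost everywhere, and Proposition 3 applies.

**Item (iii), sufficiency.** Take $\varepsilon=0$. If $x\in E$, Lemma 2 with $u=0$ gives $\theta_\omega(x,\Phi_T(x))<T$, so $R_T(x)=\{\theta_\omega(x,\cdot)<T\}$. If $x\notin E$, then $R_T(x)=\{\Phi_T(x)\}$. Proposition 3 applies again.

**Item (ii), and necessity in Item (iii).** Let $f_k$ be time-$T$ flows of controlled solutions with $f_k\#\mu^0\to\mu^1$. The measures $\pi_k=(\mathrm{id},f_k)\#\mu^0$ are tight. Along a subsequence, they converge narrowly to a coupling $\pi$ of $\mu^0$ and $\mu^1$.

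If $a$ is an atom of $\mu^0$, tightness shows that $f_k(a)$ has a cluster point $b$. Every closed ball around $(a,b)$ then has $\pi$-measure at least $\mu^0(\{a\})$. Thus $\pi\in\Pi$.

Set $R(x)=\{\theta_{\omega_\lambda}(x,\cdot)<T\}$ for Item (ii), and $R(x)=R_T(x)$ for Item (iii). We claim that
$$\pi_k(\{(x,y):y\in R(x)\})\longrightarrow1. \tag{10}$$
For Item (iii), this follows from Lemma 2(b) with $\varepsilon=0$. For Item (ii), we have $M^*(\omega_{-\lambda})<T$. So either $\{t^0_{\omega_{-\lambda}}<T\}$ has full $\mu^0$-measure, or the open set $\{t^1_{\omega_{-\lambda}}<T\}$ has full $\mu^1$-measure. In the second case, its measure under $f_k\#\mu^0$ tends to $1$. In both cases, Lemma 2 gives (10).

The function $c(x,y)=\min\{1,\operatorname{dist}(y,R(x))\}$ is upper semicontinuous in $x$ and $1$-Lipschitz in $y$. Apply Lusin's theorem to the countably many functions $c(\cdot,y)$, $y\in\mathbb Q^d$. For each $\eta>0$, it gives a compact set $K$ with $\mu^0(K)\ge1-\eta$ such that $c$ is continuous on $K\times\mathbb R^d$.

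The set $\{(x,y):x\in K,\ c(x,y)=0\}$ is closed. By (10), its $\pi$-measure is at least $1-\eta$. Hence $y\in\overline{R(x)}$ for $\pi$-a.e. $(x,y)$. This proves Item (iii). For Item (ii), it gives $M_a(\omega_\rho)\le M_a(\omega_\lambda)\le T$, contrary to the hypothesis.

**Item (iv).** Continuity of the flow gives $\overline\theta_\omega(x,y)=t^0_\omega(x)+t^1_{\overline\omega}(y)$. Since $\mu^0$ is atomless, $\Pi$ contains all couplings.

Let $a<Q^0(m)$ and $b<Q^1(1-m)$. Then $\mu^0(t^0_\omega>a)>1-m$ and $\mu^1(t^1_{\overline\omega}>b)>m$. Under any coupling, these two events overlap with positive probability. Thus $M_a(\omega)\ge a+b$.

Conversely, with $m$ uniform on $(0,1)$, the pair $(Q^0(m),Q^1(1-m))$ couples the laws of the two entrance times. The gluing lemma [9] lifts it to a coupling of $\mu^0$ and $\mu^1$, which gives the reverse inequality. ∎

## IV. Algorithm and examples

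Suppose that $F=0$ and that $\omega$ has $N$ components. Suppose also that the numbers $t^0_U(x_i^0)$, $t^1_U(x_j^1)$ and $\tau(U,U')$ are known for all components $U,U'$.

**Algorithm 1.**

- **Step 1.** Compute the shortest-path distances between components for the weights $\tau$.
- **Step 2.** Compute the matrix $\theta_\omega(x_i^0,x_j^1)$ by two min-plus products.
- **Step 3.** By bisection on its sorted entries, find the least $M$ for which the pairs with $\theta_\omega\le M$ contain a perfect matching. Return $M_e(\omega)=M$.

With the matching algorithm of [11], this takes $O(N^3+nN^2+n^2N+n^{5/2}\log n)$ operations. For $T>M_e(\omega)$, Proposition 1 and Lemma 4 then construct a control.

**Example 1 (every bottleneck assignment problem occurs).** Let $(c_{ij})$ be any $n\times n$ matrix with positive entries. Take $v=(1,0,0)$ in $\mathbb R^3$. Choose continuous positive functions $c_j$ on $\mathbb R$ equal to $c_{ij}$ on $[i-\frac14,i+\frac14]$. Let $\omega$ have the components
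$$U_i=(-1,0)\times(i-\tfrac14,i+\tfrac14)\times\mathbb R,\qquad V_j=\{p:p_1>c_j(p_2),\ |p_3-j|<\tfrac14\}.$$
Then $\tau(U_i,V_j)=c_{ij}$, and no other passage between distinct components is possible. For $x_i^0\in U_i$ and $x_j^1\in V_j$, we obtain
$$M_e(\omega)=\min_\sigma\max_i c_{i\sigma(i)},$$
although (3) equals $0$.

**Example 2 ($n$ exceptional times).** Let $F=0$, and let $v(p)=(-p_2,p_1)$ near the unit circle of $\mathbb R^2$. Put $h=2\pi/n$. Let $\omega$ be an open disc that meets the circle in the arc of angles $(-h/4,0)$. For $0\le k<n$, place the initial points at the angles $kh+h/4$ and the targets at the angles $kh+h/2$. Then $M^*(\omega)=2\pi-h/2$. The zero control reaches $X^1$ at each of the $n$ times $kh+h/4<M^*(\omega)$.

**Example 3 (the order $\varepsilon$ and the critical time).** Take $d=1$, $v=1$, $\omega=(-2,0)$, $X^0=\{-3\}$ and $X^1=\{1\}$. Then $M^*(\omega)=1$ and $M_e(\omega)=M_a(\omega)=2$.

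For $F\equiv\varepsilon$, Theorem 2.1 with the drift $1+\varepsilon$ gives $T_e=2/(1+\varepsilon)$. The order $\varepsilon$ in Corollary 2.3 is therefore optimal.

For $F=0$, each $y\in(0,1)$ satisfies $\theta_\omega(-3,y)=1+y<2$, so it is reached at time $2$. Approximate controllability thus holds at $T=M_a(\omega)$. This endpoint must be excluded in Theorem 2.4(ii), and also in [1, Th. 2.2(ii)] and [2, Th. 1.3(ii)].

## References

[1] M. Duprez, M. Morancey and F. Rossi, "Minimal time problem for discrete crowd models with a localized vector field," arXiv:1703.08049.

[2] M. Duprez, M. Morancey and F. Rossi, "Minimal time for the continuity equation controlled by a localized perturbation of the velocity vector field," *J. Differential Equations*, vol. 269, 2020. Theorem numbers refer to arXiv:1810.06001.

[3] M. Duprez, M. Morancey and F. Rossi, "Approximate and exact controllability of the continuity equation with a localized vector field," *SIAM J. Control Optim.*, vol. 57, 2019.

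[4] N. Pogodaev and F. Rossi, "Trajectory stabilization of nonlocal continuity equations by localized controls," arXiv:2403.02837.

[5] Y. Brenier and W. Gangbo, "$L^p$ approximation of maps by diffeomorphisms," *Calc. Var. Partial Differential Equations*, vol. 16, 2003.

[6] J.-M. Coron, *Control and Nonlinearity*. AMS, 2007.

[7] R. Burkard, M. Dell'Amico and S. Martello, *Assignment Problems*. SIAM, 2009.

[8] T. A. Wood and M. Kamgarpour, "Certification of bottleneck task assignment with shortest path criteria," arXiv:2212.12724.

[9] C. Villani, *Topics in Optimal Transportation*. AMS, 2003.

[10] R. L. Dobrushin, "Vlasov equations," *Funct. Anal. Appl.*, vol. 13, 1979.

[11] J. E. Hopcroft and R. M. Karp, "An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs," *SIAM J. Comput.*, vol. 2, 1973.
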